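# Level Certificates and the Maximum Number of Prime Implicants of a Monotone CNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean reasoning extracts patterns from data by writing one clause for each violation of a criterion. The prime implicants of the resulting monotone formula encode the inclusion-maximal patterns. Their number therefore limits the speed of every exact method of this kind.

The worst-case order of this number was open in two standard settings. For $n$ variables and clauses of width $k$, it was known to lie between $(2-O(\log k/k))^n$ and $(2-1/k)^n$. For polynomially many clauses, Miltersen, Radhakrishnan and Wegener placed it between $2^{n-O(n\log\log n/\log n)}$ and $2^{n-\Omega(n/\log n)}$ and asked for tight bounds.

This work shows that the answers are $(2-\Theta(1/k))^n$ and $2^{n-\Theta(n/\log n)}$. The construction resembles an idea used in biclustering, where all the values of a threshold are encoded in one formula. Here the thresholds are represented by short conjunctions of variables that are already present.

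The upper bound is also improved for every $k\ge3$. For $k=3$ it drops from $1.667^n$ to $1.597^n$, against a known lower bound of $1.584^n$. All the results are unconditional.

## 1 Introduction

The prime implicants of a monotone formula in conjunctive normal form (CNF) are the minimal transversals of its hypergraph of clauses. For clauses of width two, Moon and Moser [14] showed that there are at most $3^{n/3}$ of them, a bound attained by disjoint triangles. For width three, Tomescu [19] obtained $10^{n/5}$ from disjoint complete hypergraphs, and Lonc and Truszczyński [11] proved an upper bound of about $1.6702^n$.

For general width $k$, Cochefert, Couturier, Gaspers and Kratsch [3, Theorem 5] gave the lower bound
$$\binom{2k-1}{k}^{\lfloor n/(2k-1)\rfloor},$$
whose base is $2-\Theta(\log k/k)$. Fomin, Gaspers, Lokshtanov and Saurabh [5] proved the upper bound $(2-1/k)^n$, up to a polynomial factor.

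The same gap appears when the number of clauses is limited instead of their width. Miltersen, Radhakrishnan and Wegener [13] determined the order of the largest growth in size when a CNF is converted into disjunctive normal form (DNF). Their extremal formulas are built from parity and need negations. For monotone formulas of polynomial size, their lower bound loses a factor $\log\log n$ in the exponent's second term, and they left the correct order as an open problem. To the best of our knowledge, neither gap had been closed.

This work closes both, sharing two features with the biclustering method of Michalak and Aguilar-Ruiz [12]. The first is the correspondence between maximal patterns and the prime implicants of a formula that lists violations. It is applied here in reverse: the patterns are chosen first, and the violations are derived from them. The second is to let one formula encode every sensible level of a threshold instead of fixing one level. The logarithmic loss in the earlier constructions comes precisely from fixing a level in each block of variables.

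Several ingredients have known origins.

- Estimating the size of a set from the smallest of some random labels is due to Cohen [4]; see also Broder [2].
- Narrow random monotone terms were studied by Talagrand [18], and O'Donnell and Wimmer [15] used them to approximate majority.
- The upper bound averages over a random order, as do the coding lemma of Paturi, Pudlák and Zane [16] and Radhakrishnan's proof of Bregman's theorem [17].

A similar logarithm occurs in the classical depth-three circuits for majority [6]. We recall a recent preprint of Lecomte and Ramakrishnan [10] that removes it using negated variables. That result is not used here.

Sec. 2 fixes the terminology, and Sec. 3 explains the loss in the classical construction. Sec. 4 presents the new construction, the upper bound and the two main theorems. Sec. 5 compares the bounds numerically, and Sec. 6 concludes. All proofs are in the Appendix.

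## 2 Definitions

Let $V$ be a set of $n$ Boolean variables. The symbol $\log$ denotes the logarithm to base two.

**Definition 1 (Monotone CNF).** A *monotone CNF* is a conjunction of clauses, each of which is a nonempty disjunction of unnegated variables. A clause is identified with its set of variables. The *width* of the formula is the size of its largest clause.

**Definition 2 (Pattern).** A set $S\subseteq V$ is a *pattern* of a monotone CNF if it contains no clause. It is *maximal* if $S\cup\{u\}$ contains a clause for every $u\in V\setminus S$.

A set $S$ contains no clause exactly when $V\setminus S$ meets every clause. Hence $S$ is a pattern iff the conjunction of the variables outside $S$ is an implicant, and $S$ is maximal iff that implicant is prime. For a monotone function, the number of prime implicants equals the number of terms of a smallest DNF.

**Definition 3 (Extremal functions).** Among monotone CNFs on $n$ variables, $P_k(n)$ is the largest number of maximal patterns of a formula of width at most $k$. Similarly, $D(n,M)$ is the largest number for a formula with at most $M$ clauses. The *growth rate* for width $k$ is
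$$\gamma_k=\lim_{n\to\infty}P_k(n)^{1/n}=\sup_n P_k(n)^{1/n}.$$

The limit exists and equals the supremum by Fekete's lemma, because joining formulas on disjoint variables multiplies their numbers of maximal patterns. Requiring exactly $k$ variables per clause does not change $\gamma_k$, since all clauses can be padded from a common set of $k-1$ new variables.

**Definition 4 (Level).** The *level* of a set $S$ on a set $U\subseteq V$ is $|S\cap U|$.

**Definition 5 (Level certificate).** Let $\mathcal F$ be a family of subsets of $V$, let $S\in\mathcal F$, and let $U\subseteq V$. A set $W\subseteq S\cap U$ is a *certificate for $S$ on $U$* in $\mathcal F$ if
$$S'\in\mathcal F,\quad W\subseteq S'\quad\Longrightarrow\quad |S'\cap U|\ge|S\cap U|.$$

The set $S\cap U$ is always a certificate, and the aim is to find much shorter ones. A certificate remains valid when other members of $\mathcal F$ are deleted.

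## 3 Boolean Reasoning and Pattern Counting

In [12], the variables stand for the rows and columns of a matrix. A clause $(i\lor j\lor l)$ is written whenever the entries of row $i$ in columns $j$ and $l$ differ by more than $\delta$. The maximal patterns of this formula are the maximal $\delta$-shifting biclusters. To avoid choosing $\delta$, that work adds one variable for each sensible value of the threshold. A single formula then describes patterns of all levels.

The classical lower bound corresponds to a fixed threshold. It divides $V$ into blocks of $2k-1$ variables and makes every $k$-subset of a block a clause. The maximal patterns are the sets of level exactly $k-1$ on every block, so
$$\gamma_k\ge\beta_k:=\binom{2k-1}{k}^{1/(2k-1)}.$$
The level of a random subset of a block ranges over about $\sqrt k$ likely values. Keeping only one of them loses about $\frac12\log k$ bits per block.

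A natural remedy is to allow all levels and fix only their sum. To exclude a variable $u$ from a pattern $S$, a clause must then show that the other blocks already supply the rest of that sum. Listing their elements makes the clause too wide. Recording each level in new variables takes $\Omega(\log k)$ variables per block, which restores the original loss. Certificates avoid both costs.

Table 1 gives a small example with blocks $U_1=\{a,b,c\}$ and $U_2=\{x,y,z\}$. Every member of the family has three elements.

| $S$ | level on $U_1$ | certificate | level on $U_2$ | certificate |
|---|---|---|---|---|
| $\{a,b,x\}$ | 2 | $\{a\}$ | 1 | $\emptyset$ |
| $\{a,c,x\}$ | 2 | $\{a\}$ | 1 | $\emptyset$ |
| $\{b,y,z\}$ | 1 | $\emptyset$ | 2 | $\{y\}$ |
| $\{c,y,z\}$ | 1 | $\emptyset$ | 2 | $\{y\}$ |

*Table 1: A family with certificates of size at most one.*

To exclude $y$ from $\{a,b,x\}$, the clause $(a\lor x\lor y)$ suffices. A member containing this clause would have level at least two on both blocks, and hence at least four elements. The variable $a$ is an ordinary element of the pattern, but it also acts as a level variable.

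## 4 Pattern Construction with Boolean Reasoning

### 4.1 Short Certificates

Every family acquires short certificates after a moderate thinning. Each $w$-subset of $U$ receives a random label, and a set is scored by the smallest label it contains. Larger sets tend to have smaller scores. Only the sets whose score predicts their level exactly are kept.

**Theorem 1 (Thinning and level certificates).** *Let $1\le w\le N$ be integers, and let every member of a family $\mathcal F$ have level at most $N$ on $U$. There is a subfamily of size at least*
$$\frac{w}{eN}\,|\mathcal F|$$
*in which every member has a certificate on $U$ of size at most $w$.*

The loss depends only on the ratio $w/N$. Shortening certificates by a constant factor therefore costs a constant number of bits, however large $U$ is.

### 4.2 All Levels in One Formula

A clause cannot include a separate certificate for every other block. The blocks are therefore placed at the leaves of a binary tree, and each node is identified with the union of the blocks below it. The complement of a block is the disjoint union of the siblings of the nodes on its path to the root.

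**Definition 6 (Boolean function that encodes a certified family).** Let $\mathcal F$ be a family of sets of equal size. Suppose that a certificate $W(S,U)$ is given for each $S\in\mathcal F$ and each non-root node $U$ of a complete binary tree of height $h$. For $u\notin S$, let $B$ be the block containing $u$, and let $U_0,\dots,U_{h-1}$ be the siblings along the path from $B$ to the root. Put
$$C(S,u)=\{u\}\cup(S\cap B)\cup\bigcup_{j=0}^{h-1}W(S,U_j).$$
The function $\mathrm f_{\mathcal F}$ is the conjunction of the distinct clauses $C(S,u)$.

Certificates at height $j$ are made shorter by a factor of about $2^j$, so their lengths form a geometric series. Thinning at such a node costs $O(j+1)$ bits, and there is only one such node per $2^j$ blocks. The total cost is a constant per block.

**Theorem 2 (Certified families and maximal patterns).** *Let $m\ge1$, $h\ge0$ and $1\le n\le(2m+1)2^h$ be integers. There is a monotone CNF on $n$ variables with*

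- *width at most $\frac32m+\lceil\log m\rceil+1$,*
- *at most $2^{22m}n$ clauses, and*
- *at least $\dfrac{2^n}{(n+1)\,(2^9e^2)^{2^h}}$ maximal patterns.*

### 4.3 Greedy Search

The upper bound comes from a simple procedure. The *random greedy search* starts from the empty set. At each step it adds a variable chosen uniformly among those that keep the set a pattern, and it stops when none remains. For $k\ge2$, put
$$\psi_k(z)=1+z+\dots+z^{k-2},\qquad g_k(x)=x\int_0^1\ln\Big(1+\frac{1-x}{x}\,\psi_k(z)\Big)\,dz,$$
$$\Gamma_k=\exp\Big(\sup_{0<x\le1}g_k(x)\Big).$$

**Theorem 3 (Greedy search and maximal patterns).** *For every $k\ge2$ there is $c_k>0$ with the following property. On any monotone CNF of width at most $k$ with $n$ variables, the random greedy search returns each maximal pattern with probability at least $c_k\Gamma_k^{-n}$. In particular, $P_k(n)=O(\Gamma_k^n)$.*

It follows that $\lceil 2n\Gamma_k^n/c_k\rceil$ independent runs find all the prime implicants, except with probability at most $2^ne^{-2n}$.

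### 4.4 Formulas of Bounded Width and Bounded Size

**Theorem 4 (Prime implicants and bounded width).** *For every $k\ge2$,*
$$2-\frac{17}{k}\;\le\;\gamma_k\;\le\;\Gamma_k\;\le\;1+\exp\Big(-\frac{\pi^2}{6(k+1)}\Big).$$
*Hence $\gamma_k=2-\Theta(1/k)$. For all large $k$, the constant $17$ can be replaced by $12.4$. Moreover, $\Gamma_3<1.597$ and $\Gamma_4<1.7$.*

The upper half of the next theorem uses the following result of [13]. There are constants $c_0,\varepsilon>0$ such that, for all large $n$ and $n/\varepsilon\le M\le2^{\varepsilon n}$, every function with a CNF of at most $M$ clauses has a DNF of at most $2^{n-c_0n/\log(M/n)}$ terms.

**Theorem 5 (Prime implicants and bounded size).** *For all $M\ge2n$,*
$$D(n,M)\ge2^{\,n-O(n/\log(M/n)+\log(n+1))},$$
*with an absolute implied constant. For every fixed $c>1$,*
$$D(n,n^c)=2^{\,n-\Theta(n/\log n)}.$$

This answers the question of [13]. Polynomial-size monotone formulas can grow as much under conversion to DNF as formulas with negations, up to the constant multiplying $n/\log n$.

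## 5 Numerical Analysis

Table 2 compares the bounds for small widths. Lower bounds are rounded down and upper bounds are rounded up. For $k=3$, the gap between the two bases shrinks from about $0.082$ to about $0.012$.

| $k$ | lower bound $\beta_k$ [3, 19] | Theorem 4 | previous upper bound [5] |
|---|---|---|---|
| 3 | 1.584 | **1.597** | 1.667 |
| 4 | 1.661 | **1.700** | 1.750 |
| 5 | 1.711 | **1.761** | 1.800 |
| 6 | 1.746 | **1.791** | 1.834 |
| 10 | 1.825 | **1.862** | 1.900 |

*Table 2: Bounds on the growth rate $\gamma_k$.*

The constants in Theorem 2 have not been optimized, and its bound exceeds $\beta_k$ only for very large $k$. A separate construction, based on linear dependencies over the two-element field, shows that disjoint complete blocks stop being optimal much earlier.

**Theorem 6 (Moderate widths).** *For every $k\ge300$, $\gamma_k>\beta_k$.*

## 6 Conclusions

The largest number of prime implicants of a monotone CNF is $(2-\Theta(1/k))^n$ for width $k$, and $2^{n-\Theta(n/\log n)}$ for polynomial size. The extra logarithm in the earlier lower bounds came from fixing one level per block. It disappears when all levels are admitted and represented by short certificates.

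The leading constant remains undetermined: for large $k$, the quantity $k(2-\gamma_k)$ lies between $\pi^2/6-o(1)$ and $12.4$. Whether $\gamma_3=10^{1/5}$ also remains open.

A further direction concerns maximal patterns in $k$-dimensional binary arrays, whose clauses take one variable from each dimension [1, Problem 3]. The clauses constructed here do not have that form, so the new lower bound does not cover that case.

## References

[1] A. Bazin, L. Beaudou, G. Kahn, K. Khoshkhah. Bounding the number of minimal transversals in tripartite 3-uniform hypergraphs. arXiv:1807.09030.

[2] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[3] M. Cochefert, J.-F. Couturier, S. Gaspers, D. Kratsch. Faster algorithms to enumerate hypergraph transversals. *LATIN*, 2016. arXiv:1510.05093.

[4] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.* 55, 1997.

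[5] F. V. Fomin, S. Gaspers, D. Lokshtanov, S. Saurabh. Exact algorithms via monotone local search. *J. ACM* 66, 2019.

[6] J. Håstad, S. Jukna, P. Pudlák. Top-down lower bounds for depth-three circuits. *Comput. Complexity* 5, 1995.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[8] S. Jukna. *Extremal Combinatorics*, 2nd ed. Springer, 2011.

[9] V. F. Kolchin. *Random Graphs*. Cambridge University Press, 1999.

[10] V. Lecomte, P. Ramakrishnan. Optimal shallow circuits for majority. Preprint, 2026 (cited from memory).

[11] Z. Lonc, M. Truszczyński. On the number of minimal transversals in 3-uniform hypergraphs. *Discrete Math.* 308, 2008.

[12] M. Michalak, J. S. Aguilar-Ruiz. Boolean reasoning-based biclustering for shifting pattern extraction. arXiv:2104.12493.

[13] P. B. Miltersen, J. Radhakrishnan, I. Wegener. On converting CNF to DNF. *Theoret. Comput. Sci.* 347, 2005.

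[14] J. W. Moon, L. Moser. On cliques in graphs. *Israel J. Math.* 3, 1965.

[15] R. O'Donnell, K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP*, 2007.

[16] R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

[17] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77, 1997.

[18] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16, 1996.

[19] I. Tomescu. Le nombre maximum de cliques et de recouvrements par cliques des hypergraphes chromatiques complets. *Discrete Math.* 37, 1981.

## Appendix

### Proofs for the Construction

**Proof of Theorem 1 (Thinning and level certificates).** Give the $w$-subsets $W$ of $U$ independent exponential labels $\xi(W)$ of mean one. For a member $S$ of level $t\ge w$, let $\xi(S)$ be the smallest label of a $w$-subset of $S\cap U$. Then, for $a\ge0$,
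$$\Pr[\xi(S)>a]=\exp\Big(-a\binom tw\Big).$$
Put $a_t=1/\binom tw$ for $w\le t\le N$, and $a_{N+1}=0$. This sequence is strictly decreasing. Keep a member $S$ of level $t$ if either $t<w$, or $t\ge w$ and
$$a_{t+1}<\xi(S)\le a_t.$$

*Size.* A member of level $t<w$ is always kept. A member of level $N$ is kept with probability $1-1/e\ge w/(eN)$. For $w\le t<N$, we have $\binom tw/\binom{t+1}w=1-\frac w{t+1}$, so the probability of being kept is
$$e^{-1+w/(t+1)}-e^{-1}\ge\frac{w}{e(t+1)}\ge\frac{w}{eN}.$$
By linearity of expectation, some choice of labels keeps at least $\frac w{eN}|\mathcal F|$ members. Fix such a choice.

*Certificates.* Let $S$ be a kept member of level $t$. If $t<w$, the set $S\cap U$ is a certificate of the required size. Otherwise, choose a $w$-subset $W\subseteq S\cap U$ with $\xi(W)=\xi(S)$. If a kept member $S'$ of level $t'$ contains $W$, then $t'\ge w$ and
$$a_{t'+1}<\xi(S')\le\xi(W)\le a_t.$$
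Hence $t'+1>t$, that is, $t'\ge t$. ∎

**Proof of Theorem 2 (Certified families and maximal patterns).** Split $V$ into $2^h$ blocks of size at most $2m+1$, allowing empty blocks. Place them at the leaves of a complete binary tree, with the leaves at height zero. Put $\ell=\lceil\log m\rceil$ and
$$w_j=\begin{cases}\lceil m/2^{j+2}\rceil,& j<\ell,\\ 0,& j\ge\ell.\end{cases}$$

*The family.* Start with all the sets of level at most $m$ on every block. At least half of the subsets of each block qualify, so there are at least $2^{n-2^h}$ such sets. Their level on a node of height $j$ is at most $m2^j$.

Process the non-root nodes one at a time. At a node $U$ of height $j$, thin the current family as follows.

- If $j<\ell$, apply Theorem 1 with $N=m2^j$ and $w=w_j$. The surviving fraction is at least $w_j/(em2^j)\ge1/(e4^{j+1})$.
- If $j\ge\ell$, keep the members with the most frequent level on $U$. The empty set then certifies that level. Since $m\le2^j$, the surviving fraction is at least $1/(m2^j+1)\ge1/(e4^{j+1})$.

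Certificates obtained at earlier nodes stay valid. There are $2^{h-j}$ nodes of height $j$. Since $\sum_{j\ge0}2^{-j}=2$ and $\sum_{j\ge0}(j+1)2^{-j}=4$, the fraction that survives all the nodes is at least
$$\prod_{j=0}^{h-1}\big(e4^{j+1}\big)^{-2^{h-j}}\ge\big(2^8e^2\big)^{-2^h}.$$

Finally, keep the members with the most frequent cardinality, and call the result $\mathcal F$. Then
$$|\mathcal F|\ge\frac{2^n}{(n+1)(2^9e^2)^{2^h}}.$$
Every member has a certificate of size at most $w_j$ on every non-root node of height $j$. Consider the formula $\mathrm f_{\mathcal F}$ of Definition 6.

*Every member is a pattern.* Suppose that $S'\in\mathcal F$ contains a clause $C(S,u)$. Then $|S'\cap B|\ge|S\cap B|+1$, and the certificates give $|S'\cap U_j|\ge|S\cap U_j|$ for all $j$. The sets $B,U_0,\dots,U_{h-1}$ partition $V$, so $|S'|>|S|$. This is impossible, because all members have the same size.

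*Every member is maximal.* For $S\in\mathcal F$ and $u\notin S$, the set $S\cup\{u\}$ contains $C(S,u)$.

*Width.* The node $U_j$ has height $j$, so
$$|C(S,u)|\le1+m+\sum_{j<\ell}\Big(\frac m{2^{j+2}}+1\Big)\le\tfrac32m+\ell+1.$$

*Number of clauses.* A clause is determined by $u$, by a subset of $B\setminus\{u\}$, and by a subset of $U_j$ of size at most $w_j$ for each $j<\min(h,\ell)$. The first two items allow at most $2^{2m}n$ choices.

We have $|U_j|\le3m2^j$. The standard estimate $\sum_{i\le w}\binom Li\le(eL/w)^w$ for $1\le w\le L$ (see [8]) bounds the number of choices in $U_j$ by
$$\big(3e\cdot4^{j+1}\big)^{w_j}\le2^{(2j+6)w_j}.$$
For $j<\ell$ we have $2^j<m$, and so $w_j\le\frac54m2^{-j}$. Therefore
$$\sum_{j<\ell}(2j+6)w_j\le\tfrac54m\sum_{j\ge0}(2j+6)2^{-j}=20m.$$
In total there are at most $2^{22m}n$ clauses. ∎

### Proof for the Greedy Search

**Proof of Theorem 3 (Greedy search and maximal patterns).** Constants in this proof depend only on $k$. Let $S$ be a maximal pattern of size $s$. If $s<k-1$, the search returns $S$ with probability at least $n^{-k}$, which suffices because $\Gamma_k>1$. Assume from now on that $s\ge k-1$.

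Order $S$ uniformly at random, and let $S_j$ consist of its first $j$ elements. Let $A_j$ be the number of variables $v\notin S_j$ for which $S_j\cup\{v\}$ is a pattern. The search follows a given order of $S$ with probability $\prod_{j<s}1/A_j$. By two applications of Jensen's inequality, the probability $p(S)$ of returning $S$ satisfies
$$p(S)=s!\;\mathbb E\prod_{j=0}^{s-1}\frac1{A_j}\;\ge\;s!\,\exp\Big(-\sum_{j=0}^{s-1}\mathbb E\ln A_j\Big)\;\ge\;\prod_{j=0}^{s-1}\frac{s-j}{\mathbb EA_j}.\tag{1}$$

For each $u\notin S$, maximality gives a clause inside $S\cup\{u\}$, and this clause contains $u$. Extend its remaining variables to a set $W_u\subseteq S$ of size exactly $k-1$. Once $W_u\subseteq S_j$, the variable $u$ cannot be added. This event has probability $q(j)/q(s)$, where $q(y)=y(y-1)\cdots(y-k+2)$. Consequently,
$$\frac{\mathbb EA_j}{s-j}\le1+(n-s)\,\frac{q(s)-q(j)}{(s-j)\,q(s)}.\tag{2}$$

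The polynomial $q$ is monic of degree $k-1$. Uniformly for $0\le j<s$,
$$\frac{q(s)-q(j)}{s-j}=s^{k-2}\psi_k(j/s)+O(s^{k-3}),\qquad\frac{s^{k-1}}{q(s)}=1+O(1/s).$$
Since $\psi_k\ge1$ on $[0,1]$, there is a constant $C$ for which the right side of (2) is at most
$$\Big(1+\frac Cs\Big)\Big(1+\frac{n-s}{s}\,\psi_k(j/s)\Big).$$
The function $\psi_k$ is nondecreasing, so the resulting left Riemann sum is at most the corresponding integral. From (1),
$$-\ln p(S)\le C+s\int_0^1\ln\Big(1+\frac{n-s}s\,\psi_k(z)\Big)dz=C+n\,g_k(s/n)\le C+n\ln\Gamma_k.$$
The probabilities $p(S)$ sum to one, which gives the bound on $P_k(n)$. ∎

### Proofs for Bounded Width and Bounded Size

**Proof of Theorem 4 (Prime implicants and bounded width).**

*Lower bound.* Let $\kappa=\ln(2^9e^2)<8.24$, and suppose that $\frac32m+\lceil\log m\rceil+1\le k$. Apply Theorem 2 with $n=(2m+1)2^h$ and let $h\to\infty$. This gives
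$$\gamma_k\ge2e^{-\kappa/(2m+1)}\ge2-\frac{2\kappa}{2m+1}.\tag{3}$$

For $k\ge20$, take $m=\lfloor k/2\rfloor$. Then $m\ge10$, so $\lceil\log m\rceil+1\le m/2$ and the width condition holds. Since $2m+1\ge k$, inequality (3) gives $\gamma_k\ge2-17/k$. For $2\le k<20$, disjoint clauses of size two give $\gamma_k\ge\sqrt2>2-17/k$.

For large $k$, the choice $m=\lfloor\frac23(k-\log k-2)\rfloor$ also meets the width condition. It gives $\gamma_k\ge2-(\frac32\kappa+o(1))/k$, and $\frac32\kappa<12.36$.

*Upper bound.* Theorem 3 gives $\gamma_k\le\Gamma_k$. Since $g_k(1)=0$, it is enough to consider $0<x<1$. Put $b=x/(1-x)$. For $0<z<1$,
$$1+\frac{1-x}x\,\psi_k(z)=\frac{1-xz-(1-x)z^{k-1}}{x(1-z)}=\frac{1-xz}{x(1-z)}\Big(1-\frac{z^{k-1}}{1+b(1-z)}\Big).$$
Direct integration of the first factor gives
$$x\int_0^1\ln\frac{1-xz}{x(1-z)}\,dz=-x\ln x-(1-x)\ln(1-x)=:H(x).$$
For the second factor, use $1+b(1-z)\le e^{b(1-z)}\le z^{-b}$. The integral of its logarithm is then at most
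$$\int_0^1\ln\big(1-z^{k-1+b}\big)\,dz=-\sum_{i\ge1}\frac1{i\,(i(k-1+b)+1)}\le-\frac{\pi^2}{6(k+b)}.$$
Thus
$$g_k(x)\le H(x)-\frac{\pi^2}6\cdot\frac x{k+b}.$$

If $x\le\frac12$, then $b\le1$, so $\frac x{k+b}\ge\frac x{k+1}$. If $x\ge\frac12$, then $b\ge1$, so $\frac x{k+b}=(1-x)\frac b{k+b}\ge\frac{1-x}{k+1}$. Put $a=\pi^2/(6(k+1))$. Since $H(x)=H(1-x)$, both cases give
$$g_k(x)\le\max_{0\le y\le1}\big(H(y)-ay\big)=\ln(1+e^{-a}).$$

*Width three.* Integration gives
$$g_3(x)=x\Big(\frac{(2-x)\ln(2-x)}{1-x}-1-\ln x\Big),$$
$$g_3'(x)=\frac{g_3(x)}x-1+x\,\frac{\ln(2-x)-(1-x)}{(1-x)^2}.$$
The function $g_3$ is concave, because it is an integral of functions $x\ln(L(x)/x)$ with $L$ positive and affine. Substitution gives
$$g_3'(0.40)>0.025,\qquad-0.008<g_3'(0.41)<0,\qquad g_3(0.41)<0.46795.$$
The maximum is therefore attained in $[0.40,0.41]$. The tangent at $0.41$ bounds it by $0.46803<\ln1.597$.

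*Width four.* Apply $\ln y\le\ln y_0-1+y/y_0$ with $y_0=3.46$, and use $\int_0^1\psi_4=11/6$. This gives
$$g_4(x)\le x\Big(\ln y_0-1+\frac1{y_0}\Big)+(1-x)\frac{11}{6y_0}<0.5303<\ln1.7.\qquad∎$$

**Proof of Theorem 5 (Prime implicants and bounded size).** If $2n\le M<2^{22}n$, the first claim follows from $D(n,M)\ge1$ with a sufficiently large implied constant.

Otherwise, put $m=\lfloor\log(M/n)/22\rfloor$. Then $m\ge1$ and $m\ge\log(M/n)/44$. Let $h\ge0$ be the least integer with $(2m+1)2^h\ge n$, so that $2^h\le1+n/m$. The formula of Theorem 2 has at most $M$ clauses. Since $2^9e^2<2^{12}$,
$$\log D(n,M)\ge n-12\Big(1+\frac nm\Big)-\log(n+1),$$
which proves the first claim.

For $M=n^c$ with fixed $c>1$, this lower bound is $n-O(n/\log n)$. The result of [13] stated in Sec. 4.4 applies for all large $n$. A smallest DNF of a monotone function has one term per prime implicant, so that result gives $\log D(n,n^c)\le n-\Omega(n/\log n)$. ∎

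### Proof for Moderate Widths

**Proof of Theorem 6 (Moderate widths).** Let $r=\lceil3k/2\rceil$. Assign independent uniform vectors of $\mathbb F_2^r$ to $2r$ variables. The clauses are the nonempty sets of at most $k$ variables whose vectors sum to zero.

Fix a set $S$ of $r$ variables. Its vectors form a basis with probability $\prod_{i=1}^r(1-2^{-i})>0.288$ (see [9]), and in that case $S$ is a pattern. Given a basis, the vector of each $u\notin S$ is the sum of a uniformly random subset of it. If this subset has at most $k-1$ elements, then $S\cup\{u\}$ contains a clause.

Hoeffding's inequality [7] states that a uniformly random subset of an $r$-set has size at least $r/2+t$ with probability at most $e^{-2t^2/r}$. Here $t=k-r/2\ge(k-1)/4$ and $r\le(3k+1)/2$. For $k\ge300$, the probability that some $u\notin S$ needs $k$ or more basis vectors is therefore at most
$$r\exp\Big(-\frac{(k-1)^2}{4(3k+1)}\Big)\le2k\,e^{-k/13}<0.1.$$

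So $S$ is a maximal pattern with probability greater than $1/4$. Some assignment of vectors then has at least $\frac14\binom{2r}r\ge4^r/(8\sqrt r)$ maximal patterns. Since $\ln(64r)/r$ is decreasing and $r\ge3k/2$,
$$\ln\gamma_k\ge\ln2-\frac{\ln(64r)}{4r}\ge\ln2-\frac{\ln(96k)}{6k}.$$
On the other hand, $\binom{2k-1}k\le2^{2k-1}/\sqrt{\pi k}$ gives
$$\ln\beta_k\le\ln2-\frac{\ln(\pi k)}{4k}.$$
The first bound exceeds the second whenever $(96k)^2<(\pi k)^3$, which holds for all $k\ge300$. ∎
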